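# A Short Proof of the Complexity Guarantees for Nonconvex Newton-MR with an Inexact Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Roosta bounded the iteration and operation complexities of Newton-MR for nonconvex functions with a Lipschitz gradient, for any level of Hessian error and any sub-problem tolerance. We give a short proof that starts from the least-squares definition of MINRES. Every residual that fails the inexactness test lies in a fixed convex cone around the negative gradient, and every search direction is a nonnegative combination of such residuals. One angle bound therefore covers both kinds of step, without monotonicity theorems or spectral estimates. The argument also gives iteration bounds that are independent of the dimension and of the curvature threshold, which may be zero.

## 1. Introduction

This paper concerns line-search Newton methods for the problem

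$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x), \tag{1.1}$$

in which $f$ is smooth but need not be convex. Newton-MR obtains its search directions by applying the minimum residual method, MINRES [10], to the Newton equation. It was first analyzed for invex functions, with exact [11] and approximate [6] Hessians, and later for general nonconvex functions [8]. Lim and Roosta [5] treated nonconvexity and Hessian error together. Their main result [5, Theorem 1] bounds the number of iterations needed to reach $\|\nabla f\|\le\varepsilon_{\mathbf g}$ by $\mathcal O(\varepsilon_{\mathbf g}^{-2})$, and gives rates for the function value under a Polyak–Łojasiewicz condition. Neither the Hessian error nor the sub-problem tolerance has to be small.

In their algorithm, MINRES returns either a residual or an iterate. The residual is easy to handle. For the iterate, the proof in [5] combines three facts: a uniform curvature bound on the Krylov subspace, an inequality between the slope and the curvature along the iterate, and the growth of the iterate norms. The last two are imported from Liu and Roosta [7, Theorems 3.8 and 3.11], whose analysis goes through the Lanczos tridiagonalization and its QR factorization. The recent work of Smee and Roosta [12, Lemma 2.1] rests on the same three facts. Zeng, Liu, Ouyang and Milzarek [13] use the same two theorems and add a curvature test on the returned iterate.

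*Our aim is to prove the theorem of Lim and Roosta directly from the normal equations of the MINRES least-squares problem.* The argument has two steps: (i) a residual that fails the inexactness test makes a uniformly acute angle with the negative gradient; and (ii) a returned iterate is a nonnegative combination of such residuals, so it inherits their angle bound by the triangle inequality. None of the three facts above is needed. The normal equations also bound the number of inner iterations, for which [5] uses an eigenspace decomposition and the Chebyshev estimate for MINRES.

Several ingredients are known. The orthogonality relations we use are classical; see [7]. Step (i) comes from the proof of [5, Lemma 3], and we repeat its short calculation. The signs of the coefficients in (ii) are implicit in the conjugate residual recurrences, studied by Fong and Saunders [3] for positive definite matrices and in [2, 4] for indefinite ones. The line-search argument is standard [9, Chapter 3], as is the integration of a Łojasiewicz inequality [1]. What we have not found in earlier work is the use of (ii) to reduce the iterate case to the residual case.

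One point about constants needs care. The proof of [5, Lemma 2] assumes a sufficiently large first trial step, whereas the pseudo-code starts backtracking at $1$. Under the assumption made in that proof, we recover the stated constant or a better one. For the unit trial step we obtain the same rates for all parameter values, and the stated constant outside an explicit parameter range. Inside that range the stated constant can be false, as Appendix A.1 shows.

After fixing notation and definitions, we describe the algorithm and prove the expansion behind (ii) in Section 2. Sections 3.1 and 3.2 treat iteration and operation complexity, and Section 4 concludes.

### Notation

Vectors and matrices are set in bold, with the Euclidean and spectral norms. We write $\mathbf g=\nabla f$, $f^\star=\inf f$, $f_k=f(\mathbf x_k)$ and $\mathbf g_k=\mathbf g(\mathbf x_k)$. Superscripts count inner iterations, and we omit the outer index $k$ when it is fixed. The Krylov subspaces of a matrix $\bar{\mathbf H}$ and a vector $\mathbf g$ are $\mathcal K_0=\{\mathbf 0\}$ and $\mathcal K_t=\operatorname{span}\{\mathbf g,\bar{\mathbf H}\mathbf g,\dots,\bar{\mathbf H}^{t-1}\mathbf g\}$. Arithmetic is exact.

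### Definitions

**Definition 1 ($\theta$-PL Condition).** Let $1\le\theta\le2$ and $\mu>0$. We call $f$ a $\theta$-PL function if

$$\|\mathbf g(\mathbf x)\|^2\ge2\mu\,(f(\mathbf x)-f^\star)^{2/\theta}\quad\text{for all }\mathbf x\in\mathbb R^d. \tag{1.2}$$

**Definition 2 (Inexact Hessian).** An inexact Hessian at $\mathbf x$, with error level $\varepsilon\ge0$, is a symmetric matrix $\bar{\mathbf H}$ such that $\|\bar{\mathbf H}-\nabla^2f(\mathbf x)\|\le\varepsilon$.

## 2. Newton-MR with Inexact Hessian

Fix a symmetric matrix $\bar{\mathbf H}$ and a vector $\mathbf g\ne\mathbf 0$. The iterates and residuals of MINRES are defined by

$$\mathbf s^{(t)}\in\operatorname*{arg\,min}_{\mathbf s\in\mathcal K_t}\|\bar{\mathbf H}\mathbf s+\mathbf g\|,\qquad \mathbf r^{(t)}=-\mathbf g-\bar{\mathbf H}\mathbf s^{(t)}. \tag{2.1}$$

In particular, $\mathbf s^{(0)}=\mathbf 0$ and $\mathbf r^{(0)}=-\mathbf g$. Put $\kappa_t=\langle\mathbf r^{(t)},\bar{\mathbf H}\mathbf r^{(t)}\rangle$. The method of [5] has two stopping tests, with parameters $\eta>0$ and $\sigma>0$. We also allow $\sigma=0$.

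**Condition 1 (Inexactness).** $\|\bar{\mathbf H}\mathbf r^{(t)}\|<\eta\|\bar{\mathbf H}\mathbf s^{(t)}\|$.

**Condition 2 (Limited Curvature).** $\kappa_t\le\sigma d\,\|\mathbf r^{(t)}\|^2$.

A step size $\alpha$ along a direction $\mathbf d_k$ is *accepted* if it satisfies the Armijo inequality

$$f(\mathbf x_k+\alpha\mathbf d_k)\le f_k+\rho\alpha\langle\mathbf g_k,\mathbf d_k\rangle, \tag{2.2}$$

and is *rejected* otherwise.

**Algorithm 1 (Newton-MR [5]).** Choose $\mathbf x_0$, parameters $\rho,\xi\in(0,1)$, and a first trial step $\bar\alpha>0$. For $k=0,1,\dots$, while $\mathbf g_k\ne\mathbf 0$:

1. Take an inexact Hessian $\bar{\mathbf H}_k$ at $\mathbf x_k$. Run MINRES on $(\bar{\mathbf H}_k,\mathbf g_k)$ up to the first index $t\ge0$ at which one of the two conditions holds.
2. If Condition 1 holds, set $\mathbf d_k=\mathbf s^{(t)}$ (type `SOL`). Otherwise set $\mathbf d_k=\mathbf r^{(t)}$ (type `LC`).
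3. For type `SOL`, let $\alpha_k$ be the first accepted step among $\bar\alpha,\xi\bar\alpha,\xi^2\bar\alpha,\dots$.
4. For type `LC`, start from any positive trial step. If it is rejected, backtrack from it in the same way. If it is accepted, divide it by $\xi$ until the first rejection, and let $\alpha_k$ be the last accepted step.
5. Set $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$.

The pseudo-code in [5] has $\bar\alpha=1$, and tests our index $t$ during its inner iteration $t+1$. Two further conventions are discussed in Appendix A.2.

The analysis rests on the following relations.

**Properties 1.** *The residuals in (2.1) satisfy*

$$\langle\mathbf r^{(i)},\bar{\mathbf H}\mathbf r^{(j)}\rangle=0\qquad(i\ne j), \tag{2.3}$$

$$\langle\mathbf r^{(i)},\mathbf r^{(j)}\rangle=\|\mathbf r^{(j)}\|^2,\qquad \|\mathbf r^{(i)}-\mathbf r^{(j)}\|^2=\|\mathbf r^{(i)}\|^2-\|\mathbf r^{(j)}\|^2\qquad(i\le j). \tag{2.4}$$

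*Proof.* The normal equations of (2.1) say that $\mathbf r^{(j)}\perp\bar{\mathbf H}\mathcal K_j$. For $i<j$ we have $\mathbf r^{(i)}\in\mathcal K_j$, which gives (2.3) because $\bar{\mathbf H}$ is symmetric. For $i\le j$ we have $\mathbf r^{(i)}-\mathbf r^{(j)}\in\bar{\mathbf H}\mathcal K_j$, which gives (2.4). ∎

**Lemma 1.** *If $\kappa_0,\dots,\kappa_{t-1}>0$, then $t\le d$ and*

$$\mathbf s^{(t)}=\sum_{i<t}c_i\,\mathbf r^{(i)},\qquad c_i=\frac{\|\mathbf r^{(i)}-\mathbf r^{(t)}\|^2}{\kappa_i}\ge0. \tag{2.5}$$

*Proof.* By (2.3), any combination $\mathbf v=\sum_{i<t}c_i\mathbf r^{(i)}$ satisfies $c_i\kappa_i=\langle\mathbf r^{(i)},\bar{\mathbf H}\mathbf v\rangle$. Taking $\mathbf v=\mathbf 0$ shows that these $t$ residuals are linearly independent. Hence $t\le d$, and they form a basis of $\mathcal K_t$. We may therefore take $\mathbf v=\mathbf s^{(t)}$, and (2.4) gives

$$c_i\kappa_i=\langle\mathbf r^{(i)},\mathbf r^{(0)}-\mathbf r^{(t)}\rangle=\|\mathbf r^{(i)}\|^2-\|\mathbf r^{(t)}\|^2=\|\mathbf r^{(i)}-\mathbf r^{(t)}\|^2.\qquad∎$$

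MINRES continues past an index $i$ only if Condition 2 fails there, and then $\kappa_i>0$. So the inner loop terminates, and (2.5) holds at its final index.

## 3. Theoretical Analyses

We work under the same hypothesis as [5].

**Assumption 1.** The objective is of class $C^2$, its infimum $f^\star$ is finite, and its gradient is $L_{\mathbf g}$-Lipschitz.

We take $L_{\mathbf g}>0$, since otherwise $f$ is constant. Taylor's theorem and Definition 2 give

$$f(\mathbf x+\mathbf v)\le f(\mathbf x)+\langle\mathbf g(\mathbf x),\mathbf v\rangle+\frac{L_{\mathbf g}}2\|\mathbf v\|^2,\qquad \|\bar{\mathbf H}_k\|\le M\triangleq L_{\mathbf g}+\varepsilon. \tag{3.1}$$

Define

$$\gamma\triangleq\frac{\eta}{\sqrt{M^2+\eta^2}},\qquad \beta\triangleq\max\left\{\frac1{M+\eta},\frac{\sigma d}{M^2}\right\}.$$

### 3.1. Iteration Complexity

The first lemma is the core of the proof.

**Lemma 2.** *Under Assumption 1, every direction $\mathbf d$ of Algorithm 1 is nonzero and satisfies*

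$$-\langle\mathbf g,\mathbf d\rangle\ge\gamma\|\mathbf g\|\|\mathbf d\|. \tag{3.2}$$

*Proof.* Suppose that Condition 1 fails at index $i$. Since $\bar{\mathbf H}\mathbf s^{(i)}=\mathbf r^{(0)}-\mathbf r^{(i)}$, relation (2.4) gives

$$M^2\|\mathbf r^{(i)}\|^2\ge\|\bar{\mathbf H}\mathbf r^{(i)}\|^2\ge\eta^2\|\bar{\mathbf H}\mathbf s^{(i)}\|^2=\eta^2\left(\|\mathbf g\|^2-\|\mathbf r^{(i)}\|^2\right).$$

Rearranging, and using (2.4) once more, we obtain

$$\|\mathbf r^{(i)}\|\ge\gamma\|\mathbf g\|,\qquad -\langle\mathbf g,\mathbf r^{(i)}\rangle=\|\mathbf r^{(i)}\|^2\ge\gamma\|\mathbf g\|\|\mathbf r^{(i)}\|. \tag{3.3}$$

An `LC` direction is such a residual. A `SOL` direction $\mathbf s^{(t)}$ is nonzero by Condition 1, and by Lemma 1 it is a nonnegative combination of such residuals. Hence

$$-\langle\mathbf g,\mathbf s^{(t)}\rangle\ge\gamma\|\mathbf g\|\sum_{i<t}c_i\|\mathbf r^{(i)}\|\ge\gamma\|\mathbf g\|\|\mathbf s^{(t)}\|.\qquad∎$$

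We next turn the angle bound into a decrease of $f$. Under the large-trial-step assumption of [5], only Case 1 of the following proof is needed.

**Lemma 3.** *Under Assumption 1, the line searches in Algorithm 1 terminate, and*

$$f_k-f_{k+1}\ge C\|\mathbf g_k\|^2,\qquad C\triangleq\min\left\{\frac{2\rho(1-\rho)\xi\gamma^2}{L_{\mathbf g}},\ \rho\bar\alpha\beta\right\}. \tag{3.4}$$

*Proof.* Lemma 2 gives $\langle\mathbf g,\mathbf d\rangle<0$. By (3.1), every positive step up to

$$\hat\alpha_k\triangleq-\frac{2(1-\rho)\langle\mathbf g,\mathbf d\rangle}{L_{\mathbf g}\|\mathbf d\|^2}$$

is accepted. All sufficiently large steps are rejected, because $f$ is bounded below. Thus both searches terminate.

*Case 1: $\alpha_k\ge\xi\hat\alpha_k$.* By (2.2) and (3.2),

$$f_k-f_{k+1}\ge\frac{2\rho(1-\rho)\xi}{L_{\mathbf g}}\frac{\langle\mathbf g,\mathbf d\rangle^2}{\|\mathbf d\|^2}\ge\frac{2\rho(1-\rho)\xi\gamma^2}{L_{\mathbf g}}\|\mathbf g\|^2.$$

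*Case 2: $\alpha_k<\xi\hat\alpha_k$.* The step $\alpha_k/\xi$ cannot have been rejected. So the type is `SOL`, $\alpha_k=\bar\alpha$, and $\mathbf d=\mathbf s^{(t)}$ with $t\ge1$. By (2.5) and (3.3),

$$-\langle\mathbf g,\mathbf d\rangle=\sum_{i<t}c_i\|\mathbf r^{(i)}\|^2\ge c_0\|\mathbf g\|^2.$$

In view of (2.2), it suffices to show that $c_0\ge\beta$.

Let $\mathbf u=\mathbf r^{(0)}-\mathbf r^{(t)}=\bar{\mathbf H}\mathbf s^{(t)}$, so that $c_0=\|\mathbf u\|^2/\kappa_0$. By (2.3) and Condition 1,

$$\kappa_0=\langle\mathbf u,\bar{\mathbf H}\mathbf r^{(0)}\rangle=\langle\mathbf u,\bar{\mathbf H}\mathbf u\rangle+\langle\mathbf u,\bar{\mathbf H}\mathbf r^{(t)}\rangle\le(M+\eta)\|\mathbf u\|^2.$$

Thus $c_0\ge1/(M+\eta)$. The first equality also gives $\kappa_0\le M\|\mathbf u\|\|\mathbf g\|$. Since Condition 2 failed at index $0$, it follows that $c_0\ge\kappa_0/(M^2\|\mathbf g\|^2)\ge\sigma d/M^2$. ∎

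**Theorem 1.** *Suppose Assumption 1 holds. Run Algorithm 1 with any $\varepsilon\ge0$, $\eta>0$, $\sigma\ge0$, $\bar\alpha>0$ and $\rho,\xi\in(0,1)$. Let $C$ be as in (3.4), let $0<\varepsilon_f<1$, and let $\varepsilon_{\mathbf g}>0$.*

- *If $f$ is a $\theta$-PL function, then $f_k-f^\star\le\varepsilon_f$ for some $k\le\lceil K_f\rceil$, where*

$$K_f\triangleq\frac1{2\mu C}\left(\log\max\{1,f_0-f^\star\}+\varepsilon_f^{\,1-2/\theta}\log\frac1{\varepsilon_f}\right).$$

- *For general $f$, we have $\|\mathbf g_k\|\le\varepsilon_{\mathbf g}$ for some $k\le K_{\mathbf g}$, where*

$$K_{\mathbf g}\triangleq\frac{f_0-f^\star}{C\varepsilon_{\mathbf g}^2}.$$

*Proof.* If the algorithm stops at a zero gradient, then the target in either claim has been reached. Put $\Delta_k=f_k-f^\star$ and $p=2/\theta\ge1$.

For the first claim, suppose that $\Delta_N>\varepsilon_f$. For each $k<N$, (1.2) and (3.4) give

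$$2\mu C\le\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^p}\le\int_{\Delta_{k+1}}^{\Delta_k}z^{-p}\,dz.$$

We sum over $k$, and use $z^{-p}\le\varepsilon_f^{1-p}/z$ on $[\varepsilon_f,1]$ and $z^{-p}\le1/z$ on $[1,\infty)$. This yields

$$2\mu CN<\int_{\varepsilon_f}^{\max\{1,\Delta_0\}}z^{-p}\,dz\le2\mu CK_f.$$

Hence $N<K_f$, which proves the first claim.

For the second, suppose that $\|\mathbf g_k\|>\varepsilon_{\mathbf g}$ for all $k<N$. Summing (3.4) gives $NC\varepsilon_{\mathbf g}^2\le f_0-f_N\le\Delta_0$, so $N\le K_{\mathbf g}$. ∎

The bounds in [5, Theorem 1] have the same form, with rounding left implicit and with $C$ replaced by

$$C_{\rm LR}=2\rho(1-\rho)\xi\min\{C_s,C_l\},\qquad C_s=\frac{d^2\sigma^4}{L_{\mathbf g}M^4},\qquad C_l=\frac{\gamma^2}{L_{\mathbf g}}.$$

**Corollary 1.** *Theorem 1 holds with $C_{\rm LR}$ in place of $C$ in each of the following cases:*

1. *the first trial steps are large enough that $\alpha_k\ge\xi\hat\alpha_k$ for all $k$, as assumed in the proof of [5, Lemma 2];*
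2. *$\sigma d\ge M$;*
3. *$2(1-\rho)\xi\sigma\le\bar\alpha\,dL_{\mathbf g}$.*

*Proof.* The proof of Theorem 1 applies to any positive constant for which the inequality in (3.4) holds. Case 1 of Lemma 3 gives the constant $2\rho(1-\rho)\xi C_l\ge C_{\rm LR}$, which settles item 1. If $\sigma d\ge M$, every direction is of type `LC` with $t=0$, so again only Case 1 occurs. For item 3 we may now assume $\sigma d<M$. Then

$$C_s=\frac{\sigma d}{M^2}\left(\frac{\sigma d}{M}\right)^2\frac{\sigma}{dL_{\mathbf g}}\le\frac{\beta\sigma}{dL_{\mathbf g}},$$

so $\rho\bar\alpha\beta\ge2\rho(1-\rho)\xi C_s$ and $C\ge C_{\rm LR}$. ∎

**Remark 1.** Since $\beta\ge1/(M+\eta)$, the constant $C$ has a positive lower bound that involves neither $\sigma$ nor $d$. By contrast, $C_{\rm LR}$ vanishes like $\sigma^4$ as $\sigma\to0$. This matters for thresholds such as $\sigma=10^{-16}$ and $\sigma=10^{-26}$, which are used in the experiments of [5].

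### 3.2. Operation Complexity

As in [5], we count gradient evaluations and products with $\bar{\mathbf H}$. The Lanczos implementation [5, Algorithm 1] performs one product per Lanczos vector. A call that ends at index $t$, including its stopping tests, therefore costs $\dim\mathcal K_{t+1}\le\min\{d,t+1\}$ products.

**Lemma 4.** *Under Assumption 1, each call to MINRES uses at most $T$ products. Here $T=d$ if $\sigma=0$, $T=1$ if $\sigma d\ge M$, and otherwise*

$$T=\min\left\{d,\ 2+\left\lfloor\frac{\log(1/\gamma^2)}{\log(1/q)}\right\rfloor\right\},\qquad q\triangleq\frac{M-\sigma d}{M+\sigma d}.$$

*Proof.* The bound $d$ always applies. If the final index is $t=0$, as it is when $\sigma d\ge M$, the cost is one product. So let $0<\sigma d<M$ and $t\ge1$. For $0\le i\le t-2$, Condition 2 fails at both $i$ and $i+1$. With $\mathbf w=\mathbf r^{(i)}-\mathbf r^{(i+1)}$, Properties 1 give

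$$\sigma d\left(\|\mathbf r^{(i)}\|^2+\|\mathbf r^{(i+1)}\|^2\right)\le\kappa_i+\kappa_{i+1}=\langle\mathbf w,\bar{\mathbf H}\mathbf w\rangle\le M\left(\|\mathbf r^{(i)}\|^2-\|\mathbf r^{(i+1)}\|^2\right).$$

Thus $\|\mathbf r^{(i+1)}\|^2\le q\|\mathbf r^{(i)}\|^2$. Condition 1 fails at $t-1$, so (3.3) yields

$$\gamma^2\|\mathbf g\|^2\le\|\mathbf r^{(t-1)}\|^2\le q^{t-1}\|\mathbf g\|^2.$$

Taking logarithms gives the required bound on $t+1$. ∎

**Remark 2.** This $T$ never exceeds the bound of [5, Lemma 6], which has three ranges. For $\sigma d\ge M$, both equal $1$. For $M/(1+\gamma^2/4)\le\sigma d<M$, that bound is at least $2$, while $q\le\gamma^2/8$ gives $T\le2$. In the remaining range, that bound is $\lceil M/(\sigma(1+\gamma^2/4))\rceil\ge d$.

Each outer iteration uses one gradient and at most $T$ products, and $T$ does not depend on the target accuracy. Theorem 1 therefore gives the operation bounds of [5, Corollary 1].

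**Corollary 2 (Operation Complexity).** *In the setting of Theorem 1, the two targets are reached within $(T+1)\lceil K_f\rceil$ and $(T+1)K_{\mathbf g}$ operations, respectively. These counts are*

$$\mathcal O\!\left(1+\log\max\{1,f_0-f^\star\}+\varepsilon_f^{\,1-2/\theta}\log(1/\varepsilon_f)\right)\qquad\text{and}\qquad\mathcal O(\varepsilon_{\mathbf g}^{-2}).$$

## 4. Conclusion

The guarantees of Lim and Roosta follow from the orthogonality relation that defines MINRES. The inexactness test keeps the residuals in a convex cone around the negative gradient. The curvature test makes the coefficients in (2.5) nonnegative, which keeps the iterates in the same cone. Only the sign of the curvature enters this step, which explains why the iteration bounds need no positive threshold.

## A. Appendix

### A.1. Why does the first trial step matter?

For $\bar\alpha=1$, Corollary 1 recovers $C_{\rm LR}$ except possibly when

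$$\frac{dL_{\mathbf g}}{2(1-\rho)\xi}<\sigma<\frac{L_{\mathbf g}+\varepsilon}{d}.$$

In this range the bound with $C_{\rm LR}$ can fail. Take $d=1$, $f(x)=x^2/2$ and $x_0=1$, so that $L_{\mathbf g}=\mu=1$ and $\theta=2$. Let

$$\bar H_k=100,\qquad\varepsilon=99,\qquad\eta=100,\qquad\sigma=50,\qquad\rho=\xi=\tfrac12.$$

Neither condition holds at $t=0$. At $t=1$ the residual vanishes, and MINRES returns the `SOL` direction $-x_k/100$. The unit step is accepted, so $f_k=0.99^{2k}/2$.

Here $C_s=1/16$, $C_l=1/2$ and $C_{\rm LR}=1/64$. For $\varepsilon_f=e^{-10}$, this constant would promise $f_{320}\le e^{-10}$, but in fact $f_{320}>e^{-8}$. Theorem 1 applies to this example with $C=1/400$.

### A.2. Two conventions in the pseudo-code

Condition 1 is stated in [5] with a strict inequality, as it is here, while the pseudo-code uses a weak one. At $t=0$ the strict form is needed, since otherwise $\bar{\mathbf H}\mathbf g=\mathbf 0$ would produce the zero direction. For $t\ge1$ our proofs cover either form. Strictness was used there only to see that $\mathbf s^{(t)}\ne\mathbf 0$. This also follows from $\kappa_0>0=\langle\mathbf r^{(0)},\bar{\mathbf H}\mathbf r^{(t)}\rangle$, which forces $\mathbf r^{(t)}\ne\mathbf r^{(0)}$.

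In the `LC` search, we backtrack from the rejected trial step. One could instead read [5, Algorithm 4] as restarting from $1$. The two readings agree when the trial step is $1$. Otherwise the only additional outcome is an accepted unit step, which decreases $f$ by at least $\rho\gamma^2\|\mathbf g_k\|^2$, by (2.2) and (3.3). Under that reading, Theorem 1 and Corollary 2 hold with $\min\{C,\rho\gamma^2\}$ in place of $C$.
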